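\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,enumerate,cite}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\V{\mathcal V}
\def\ones{\mathbf 1}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\imb}{imb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\title{Delay-Robust Consensus: Reduction to Undelayed Dynamics\\ and the Exact Worst-Case Imbalance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging over a time-varying directed graph is a basic model of agreement among autonomous agents. We study linear continuous-time averaging of $n$ agents with unknown bounded delays, assuming that the weights have uniformly bounded integrals over unit intervals. Proskurnikov and Calafiore proved consensus when time splits into windows, each carrying a spanning tree of weight at least $\ve$ and a uniformly bounded total weight. We first show that delays are no more harmful than bounded clock skews and gains: if the undelayed algorithm reaches consensus under all such distortions of the weights, then the delayed one reaches consensus. No connectivity or reciprocity is assumed in this reduction. We then remove the bound on the total weight. Let the $p$th window have tree weights at least $\ve_p\leq1$ and additive cut imbalance at most $\beta_p\geq1$, with $\ve_p$ non-increasing and $\beta_p$ non-decreasing. These bounds guarantee delay-robust consensus for every network obeying them if and only if $\sum_p\ve_p^{n-1}e^{-2(n-2)\beta_p}=\infty$.
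\end{abstract}

\section{Introduction}

Iterative averaging underlies many models of opinion formation and algorithms of distributed control. In continuous time, each agent $i$ of a finite set $\V$ steers its value by the rule
\be\label{eq.undel}
\dot y_i(t)=\sum\nolimits_{j\ne i}a_{ij}(t)(y_j(t)-y_i(t)),
\ee
where $a_{ij}(t)\geq0$ measures how strongly $j$ attracts $i$. If messages take time to arrive, the rule becomes
\be\label{eq.del}
\dot x_i(t)=\sum\nolimits_{j\ne i}a_{ij}(t)(\hat x_j^i(t)-x_i(t)),\qquad \hat x^i_j(t)\dfb x_j(t-h_{ij}(t)).
\ee
In both cases one asks whether all values tend to a common limit.

The known answers belong mainly to two families. The first relies on \emph{repeated connectivity}. It starts from uniform quasi-strong connectivity~\cite{Moreau04}, which Proskurnikov and Calafiore~\cite{PC21,PC23} relaxed to \emph{aperiodic} quasi-strong connectivity (AQSC). Their main theorem covers all bounded delays and connectivity windows of any length, but the weight accumulated in a window must stay bounded. For a fixed rooted graph and windows of fixed length, Cicolani, Continelli and Pignotti~\cite{CCP} allow the connectivity to decay polynomially in the presence of delays.

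The second family relies on \emph{reciprocity}. It includes cut-balance~\cite{HT}, its non-instantaneous version~\cite{MH}, slowly diverging reciprocity ratios~\cite{MG} and approximate reciprocity~\cite{PFT}. These results concern~\eqref{eq.undel}. For~\eqref{eq.del}, the type-symmetric case is settled in~\cite{PC21,PC23} by an argument separate from the one used for AQSC.

Two questions arise. When does an undelayed criterion survive delays? And how far can the uniform bounds in AQSC be relaxed? They cannot simply be dropped~\cite{Moreau05}. This paper addresses both questions under the local integral bound on the weights adopted in~\cite{PC21}. \textbf{First,} we bound the contraction of~\eqref{eq.del} by that of undelayed networks of the \emph{same} agents, in which each agent has its own clock and gain. Hence every undelayed criterion that tolerates bounded clock skews and gains tolerates bounded delays. \textbf{Second,} we use this reduction to replace AQSC by a series test in which connectivity may fade and imbalance may grow. For monotone bounds on these two quantities, the test is exact in the worst-case sense. The global consensus criteria of~\cite{PC21} for~\eqref{eq.del} correspond to a series with constant terms.

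Section~\ref{sec.prelim} fixes notation and Section~\ref{sec.setup} states the problem. Sections~\ref{sec.red} and~\ref{sec.series} present the two criteria and compare them with earlier work. Section~\ref{sec.ext} treats some unbounded delays and discrete time. The proofs are in Section~\ref{sec.proof} and the Appendix, and Section~\ref{sec.concl} lists what remains open.

\section{Preliminaries}\label{sec.prelim}

Let $|\V|=n\geq2$. Vector inequalities are entrywise, $\ones$ is the vector of ones, $1_S$ is the indicator of $S$, and $\osc x\dfb\max x-\min x$. All functions are Borel. For $A=(a_{ij})$ we put $a_{ii}=0$ and
\[
\alpha_i\dfb\sum_ja_{ij},\quad \alpha\dfb\sum_i\alpha_i,\quad
a_S^{\rm in}\dfb\sum_{i\in S,\,j\notin S}a_{ij},\quad a_S^{\rm out}\dfb\sum_{i\notin S,\,j\in S}a_{ij}\qquad(S\subseteq\V).
\]
The entry $a_{ij}$ is the weight of the arc from $j$ to $i$. A matrix is \emph{quasi-strongly $\ve$-connected} if its arcs of weight at least $\ve$ contain a spanning tree directed away from a root.

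We use the change of variables formula for monotone absolutely continuous maps. We also use the fact that two absolutely continuous functions have equal derivatives almost everywhere (a.e.) on the set where they coincide.

\section{Problem setup. Known conditions}\label{sec.setup}

Except in Section~\ref{sec.ext}, the delays satisfy $h_{ij}(t)\in[0,\bar h]$ with $\bar h>0$, and the following is assumed.
\begin{assum}\label{asm}
The weights are nonnegative and $\sup_{t\geq0}\int_t^{t+1}\alpha(s)\,ds<\infty$.
\end{assum}

This assumption is also made in~\cite{PC21}, where it is shown that it cannot be omitted even for two agents. We fix constants
\be\label{eq.const}
T\dfb n\bar h,\qquad \mu>0\ \text{ with }\ \mu\geq\sup_{t\geq0}\int_t^{t+T}\alpha(s)\,ds,\qquad G\dfb e^{(n+1)\mu}.
\ee

\begin{defn}
An algorithm \emph{establishes consensus} if, for every starting time $t_*\geq0$ and every bounded initial condition, all values converge to a common limit. Consensus is \emph{delay-robust} if~\eqref{eq.del} establishes it for all bounded delays.
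\end{defn}

\textbf{Problem.} Determine which properties of $A(\cdot)$ force delay-robust consensus.

Let $\lambda(t)$ and $\Lambda(t)$ be the infimum and supremum of all values $x_i(s)$, $s\in[t-\bar h,t]$, and let $D\dfb\Lambda-\lambda$. We need one elementary fact from~\cite[Section VII-A]{PC21}.

\begin{lem}\label{lem.basic}
Along solutions of~\eqref{eq.del}, $\lambda$ is non-decreasing and $\Lambda$ is non-increasing. If the initial values lie in $[0,1]$, then $x_i(t)\geq e^{-\int_s^t\alpha_i}x_i(s)$ for $t\geq s\geq t_*$, and the same holds for $1-x_i$.
\end{lem}

Thus consensus means $D(t)\to0$. The main theorem of~\cite{PC21} gives delay-robust consensus under the AQSC condition: there exist $\ve,\ell>0$ and an increasing sequence $t_p\to\infty$ such that all matrices $\int_{t_p}^{t_{p+1}}A(s)\,ds$ are quasi-strongly $\ve$-connected and have entries at most $\ell$.

\section{The first criterion: Reduction to undelayed dynamics}\label{sec.red}

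We let each agent run through its own row of $A(\cdot)$ by a private clock and with a reduced gain.

\begin{defn}\label{def.dist}
Let $I$ be a compact interval in $[0,\infty)$ or $[0,\infty)$ itself. A \emph{distortion} of $A$ on $I$ is a matrix function $B$ with entries
\be\label{eq.dist}
b_{ij}(t)=g_i(t)\,\dot\sigma_i(t)\,a_{ij}(\sigma_i(t)).
\ee
Here each clock $\sigma_i$ is a non-decreasing Lipschitz map of $I$ onto $I$ with $\sup|\sigma_i(t)-t|<\infty$, and each gain satisfies $0<\inf g_i\leq\sup g_i\leq1$. The distortion is \emph{admissible} if $\dot\sigma_i\leq n$, $|\sigma_i(t)-t|\leq T$ and $g_i\geq1/G$.
\end{defn}

For $I=[t',t'']$, define the worst undelayed contraction
\[
\gamma(I)\dfb\inf\,(1-\osc y(t'')).
\]
The infimum is over admissible distortions $B$ on $I$ and solutions of~\eqref{eq.undel} with weights $B$ and $y(t')\in[0,1]^{\V}$.

\subsection{Consensus criteria}

\begin{thm}\label{thm.red}
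Let Assumption~\ref{asm} hold and $h_{ij}(t)\in[0,\bar h]$.
\begin{enumerate}[(a)]
\item There is $c=c(n,\mu)\in(0,1)$ such that every solution of~\eqref{eq.del} satisfies
\be\label{eq.contr}
D(t''+\bar h)\leq\bigl(1-c\,\gamma([t',t''])\bigr)D(t'-\bar h)\qquad\forall\, t''>t'\geq t_*+\bar h.
\ee
\item If~\eqref{eq.undel} establishes consensus for every admissible distortion of $A$ on $[0,\infty)$, then~\eqref{eq.del} establishes consensus.
\end{enumerate}
\end{thm}

Distortions preserve Assumption~\ref{asm}, and a distortion of a distortion is again a distortion. Applying (b) to each distortion of $A$ gives an equivalence.

\begin{cor}\label{cor.equiv}
Under Assumption~\ref{asm}, the following are equivalent:
\begin{enumerate}[(i)]
\item every distortion of $A$ on $[0,\infty)$ gives consensus without delays;
\item every distortion of $A$ on $[0,\infty)$ gives delay-robust consensus.
\end{enumerate}
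\end{cor}

Hence (i) is the weakest sufficient condition for delay-robust consensus among those that are invariant under distortions.

\begin{rem}\label{rem.clocks}
The clocks are needed. For $n\geq3$ and any $\bar h>0$, the Appendix gives bounded weights for which~\eqref{eq.undel} establishes consensus under all distortions with $\sigma_i(t)\equiv t$, while constant delays not exceeding $\bar h$ destroy it.
\end{rem}

\subsection{Alternative reductions}

In discrete time, delays are usually removed by adding fictitious agents that store past values~\cite{CMA}. The enlarged graph does not inherit reciprocity, and in continuous time it would be infinite. Constant delays on a fixed spanning tree can be removed by a change of variables~\cite{LSSL}. Theorem~\ref{thm.red} keeps the set of agents and allows arbitrary graphs and measurable delays. In return, it compares~\eqref{eq.del} with a family of systems instead of a single one.

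\section{The second criterion: Connectivity with growing imbalance}\label{sec.series}

For $K\geq1$ and an interval $J$, the \emph{imbalance} of $A$ on $J$ is
\[
\imb_K(A,J)\dfb\max_{S\subseteq\V}\ \sup_{J'\subseteq J}\int_{J'}\bigl(a_S^{\rm in}-Ka_S^{\rm out}\bigr)\,dt\geq0,
\]
where $J'$ ranges over intervals. This is a windowed version of the additive constant in approximate reciprocity~\cite{PFT}. It is subadditive in $J$ and at most $\int_J\alpha$. It vanishes for symmetric weights, however large they are.

Throughout, we consider sequences
\be\label{eq.mono}
1\geq\ve_0\geq\ve_1\geq\ldots>0,\qquad 1\leq\beta_0\leq\beta_1\leq\ldots
\ee
\begin{defn}\label{def.eb}
The function $A(\cdot)$ is \emph{$(\ve_p,\beta_p)$-connected} if there exist $K\geq1$ and an increasing sequence $t_p\to\infty$ such that, for all $p$,
\begin{enumerate}[(i)]
\item the matrix $\int_{t_p}^{t_{p+1}}A(s)\,ds$ is quasi-strongly $\ve_p$-connected;
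\item $\imb_K(A,[t_p,t_{p+1}])\leq\beta_p$.
\end{enumerate}
\end{defn}

The trees and their roots may change with $p$. No bound is placed on the length of a window or on its total weight.

\subsection{Consensus criteria}

\begin{thm}\label{thm.series}
Fix $n\geq2$, $\bar h>0$ and sequences~\eqref{eq.mono}. Algorithm~\eqref{eq.del} establishes consensus for every $(\ve_p,\beta_p)$-connected $A(\cdot)$ obeying Assumption~\ref{asm} and all delays $h_{ij}(t)\in[0,\bar h]$ \emph{if and only if}
\be\label{eq.series}
\sum_{p=0}^\infty\ve_p^{\,n-1}e^{-2(n-2)\beta_p}=\infty.
\ee
If the series converges, consensus fails for some bounded piecewise constant weights with $K=1$ and constant delays $h_{ij}\in\{0,\bar h\}$.
\end{thm}

\begin{cor}\label{cor.log}
Let $\ve_p=(p+1)^{-a}$ and $\beta_p=1+b\ln(p+1)$ with $a,b\geq0$. Under Assumption~\ref{asm}, $(\ve_p,\beta_p)$-connectivity guarantees delay-robust consensus if and only if $(n-1)a+2(n-2)b\leq1$.
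\end{cor}

\begin{rem}
The test does not involve $\bar h$, $\mu$ or $K$. Its necessity concerns the whole class: a particular network may reach consensus although the series converges.
\end{rem}

\subsection{Alternative consensus conditions}

\subsubsection{Aperiodic connectivity}
AQSC implies Definition~\ref{def.eb} with the constants $\ve_p=\min(\ve,1)$ and $\beta_p=1+n^2\ell/4$. So Theorem~\ref{thm.series} contains the delay-robustness assertion of~\cite[Theorem~1]{PC21}. For $n\geq3$, it allows $\ell$ to be replaced in the $p$th window by $\ell+\frac{2\ln(p+1)}{n^2(n-2)}$. The extension is strict. The network of the Appendix, built for $a=0$ and $b=1/(2n-4)$, satisfies~\eqref{eq.series}. It is not AQSC for any choice of windows, since it accumulates arbitrarily large weight while disconnected. It is not reciprocal either, since it has a leader.

\subsubsection{Reciprocity}
Suppose that $\imb_K(A,[0,\infty))<\infty$ and the arcs with $\int_0^\infty a_{ij}=\infty$ contain a spanning tree. Then Definition~\ref{def.eb} holds with constant sequences. The imbalance is finite under the non-instantaneous type-symmetry of~\cite{PC21}, because only the two incomplete windows at the ends of $J'$ can contribute positively. Hence the sufficient condition for global consensus in~\cite[Theorem~3]{PC21} is also a special case. The same argument applies to the reciprocity conditions of~\cite{HT,MH,PFT}. The undelayed series test of~\cite{MG} lets the ratio $K$ grow instead, and we do not claim to include it.

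\subsubsection{Decaying excitation}
In~\cite{CCP}, the weights are bounded, the windows have fixed length, and the graph is fixed with depth $d$ from a root. Consensus is proved there for decay exponents $a\leq1/d$, also with nonlinear couplings. For the worst depth $d=n-1$, this agrees with the case $b=0$ of Corollary~\ref{cor.log}. For shallower fixed graphs, their range of $a$ is larger.

\section{Further extensions}\label{sec.ext}

\subsection{Unbounded delays and weights}

It is enough to bound the weight accumulated during a delay.

\begin{cor}
Let $A(\cdot)$ be nonnegative, locally summable and $(\ve_p,\beta_p)$-connected, and let~\eqref{eq.series} hold. If $0\leq h_{ij}(t)\leq t$ and $\sup_{t,i,j}\int_{t-h_{ij}(t)}^t\alpha<\infty$, then every solution of~\eqref{eq.del} with a bounded history on $[0,t_*]$ converges to consensus.
\end{cor}
\begin{IEEEproof}
Since $\int_0^\infty\alpha\geq\sum_p\ve_p=\infty$, we may use $\int_0^t(\alpha(s)+e^{-s})\,ds$ as the new time. The weights become at most $1$, the delays become bounded, and the integrals in Definition~\ref{def.eb} do not change. Theorem~\ref{thm.series} applies.
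\end{IEEEproof}

\subsection{Discrete time}

Consider $x_i(t+1)=x_i(t)+\sum_{j\ne i}a_{ij}(t)(\hat x^i_j(t)-x_i(t))$ with bounded integer delays and $\alpha_i(t)\leq\bar\alpha$, where $0<\bar\alpha<1$. By~\cite[Section VII-E]{PC21}, its solutions are samples of solutions of~\eqref{eq.del} with bounded delays. The weights of the latter system are the entries of $A(\lfloor t\rfloor)$ multiplied by factors in $[1,\varkappa]$, where $\varkappa\dfb-\ln(1-\bar\alpha)/\bar\alpha$. If $A(\lfloor t\rfloor)$ is $(\ve_p,\beta_p)$-connected, these weights are $(\ve_p,\varkappa\beta_p)$-connected with ratio $\varkappa K$. Thus~\eqref{eq.series} with $\varkappa\beta_p$ in place of $\beta_p$ suffices for consensus. We do not claim sharpness here.

\section{Technical proofs}\label{sec.proof}

\subsection{Adjoint masses and their synchronization}\label{subsec.adj}

In this subsection $I=[t',t'']$ is fixed, and weights and delays are set to zero on $\R\setminus I$. Fix numbers $\pi_i>0$ and functions $0\leq\tilde a_{ij}\leq a_{ij}$. Define functions $m_i$ and measures $\nu_i$ on $\R$ by
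\[
m_i(s)=\pi_ie^{-\int_s^\infty\alpha_i}+\int_{[s,\infty)}e^{-\int_s^r\alpha_i}\,\nu_i(dr),\qquad
\nu_i(E)=\sum_j\int m_j(r)\tilde a_{ji}(r)1_E(r-h_{ji}(r))\,dr.
\]
This is a backward Volterra system for $m$. Its kernel is nonnegative and dominated by the summable function $\alpha$, so successive approximations give a bounded positive solution. The function $m_i(s)e^{\int_s^\infty\alpha_i}$ is left-continuous and non-increasing. Therefore
\begin{gather}
m_i(r)\leq m_i(s+)e^{\int_s^r\alpha_i}\leq m_i(s)e^{\int_s^r\alpha_i}\qquad(r>s),\label{eq.m-mono}\\
m_i(s)=\pi_i+\nu_i([s,\infty))-\int_s^\infty\alpha_im_i.\label{eq.m-bal}
\end{gather}
One may view $m_i$ as a mass moving backward in time. It leaves $i$ for $j$ at rate $a_{ij}$. The part $\tilde a_{ij}$ arrives after a delay and the rest is lost. This is a delayed analogue of the absolute probabilities used in~\cite{TN,BM}.

If delivery were instantaneous and each agent $j$ had reached its own time $\sigma_j$, agent $i$ would hold the mass
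\[
W_i(\sigma)\dfb\pi_i+\sum_j\int_{\sigma_j}^\infty m_j\tilde a_{ji}-\int_{\sigma_i}^\infty\alpha_im_i,\qquad\sigma\in\R^{\V}.
\]
The key step is to choose clocks that keep the two masses comparable.

\begin{lem}\label{lem.sync}
There are non-decreasing $n$-Lipschitz maps $\sigma_i$ of $I$ onto $I$ with $|\sigma_i(t)-t|\leq T$ such that $w_i(t)\dfb W_i(\sigma(t))$ satisfies
\begin{gather}
0<w_i(t)\leq Ge^{3\mu}m_i(t-2T)\quad\text{for all }t\in I,\label{eq.w1}\\
m_i(\sigma_i(t))\leq w_i(t)\leq Gm_i(\sigma_i(t))\quad\text{for a.e. $t$ with }\dot\sigma_i(t)>0.\label{eq.w2}
\end{gather}
\end{lem}
\begin{IEEEproof}
\textbf{Step 1: an equation for the clocks.} Let $\Phi(s)\dfb\mu s/\bar h+\int_{-\infty}^s\alpha$. By~\eqref{eq.m-mono}, $P_i\dfb m_ie^{-\Phi}$ decreases strictly from $\infty$ to $0$. For $v_i>0$, let $\varsigma_i(v_i)$ be the unique $s$ with $P_i(s+)\leq v_i\leq P_i(s)$. The function $\varsigma_i$ is continuous and non-increasing. For $u\in\R$ put
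\[
F_i^u(v)\dfb e^{\Phi(u)}v_i-W_i(\varsigma(v)),\qquad \varsigma(v)\dfb(\varsigma_j(v_j))_{j\in\V}.
\]
Consider the box $\prod_i[P_i(u),M]$. On its face $v_i=P_i(u)$ we have $\varsigma_i=u$ and $\varsigma_j\leq u$ for all $j$. Hence $W_i\geq W_i(u\ones)\geq m_i(u)$ by~\eqref{eq.m-bal}, that is, $F_i^u\leq0$. On the face $v_i=M$ we have $F_i^u>0$ if $M$ is large, since $W$ is bounded. By the Poincar\'e--Miranda theorem~\cite{Kulpa}, a continuous map with these signs on opposite faces has a zero $v(u)$ in the box. The vector $\rho=\rho(u)\dfb\varsigma(v(u))$ satisfies $\rho\leq u\ones$ and
\be\label{eq.fix}
e^{\Phi(u)-\Phi(\rho_i)}m_i(\rho_i+)\leq W_i(\rho)\leq e^{\Phi(u)-\Phi(\rho_i)}m_i(\rho_i).
\ee

\textbf{Step 2: monotonicity and continuity.} We use a comparison argument familiar from the theory of M-functions~\cite{Rh}. Since $\tilde a_{ij}\leq a_{ij}$, the sum $\sum_{i\in S}W_i(\sigma)$ is non-decreasing in $\sigma_j$ for $j\in S$ and non-increasing in $\sigma_j$ for $j\notin S$. Given $v,v'$, take $S=\{i:v_i>v_i'\}$. Then $\sum_SW_i(\varsigma(v))\leq\sum_SW_i(\varsigma(v'))$, so
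\be\label{eq.comp}
e^{\Phi(u)}\sum_{i\in S}(v_i-v'_i)\leq\sum_{i\in S}\bigl(F_i^u(v)-F_i^u(v')\bigr).
\ee
For $u'>u$ we have $F^u(v(u'))=(e^{\Phi(u)}-e^{\Phi(u')})v(u')\leq0$. Applying~\eqref{eq.comp} to $v(u)$ and $v(u')$ in both orders gives
\[
v(u')\leq v(u),\qquad\|v(u)-v(u')\|_1\leq(e^{\Phi(u')-\Phi(u)}-1)\|v(u')\|_1.
\]
Thus $\rho(u)$ is continuous and non-decreasing.

\textbf{Step 3: the skew is bounded.} Sort the numbers $\rho_j$ increasingly. Let $S$ consist of the agents before the first gap of length at least $\bar h$, with $S=\V$ if there is no such gap. Choose $i\in S$ with the largest $m_i(\rho_i+)$. Then $\rho_i+\bar h\leq\min\rho+T$, and every $j$ with $\rho_j<\rho_i+\bar h$ lies in $S$. The delay bound gives $\nu_i((\rho_i,\infty))\geq\sum_j\int_{\rho_i+\bar h}^\infty m_j\tilde a_{ji}$. Using~\eqref{eq.m-bal} and then~\eqref{eq.m-mono}, we get
\[
W_i(\rho)-m_i(\rho_i+)\leq\sum_{j:\,\rho_j<\rho_i+\bar h}\int_{\rho_j}^{\rho_i+\bar h}\alpha_jm_j
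\leq m_i(\rho_i+)\sum_j\Bigl(e^{\int_{\min\rho}^{\min\rho+T}\alpha_j}-1\Bigr)\leq(e^\mu-1)m_i(\rho_i+).
\]
By~\eqref{eq.fix}, $\Phi(u)-\Phi(\rho_i)\leq\mu$, whence $u-\rho_i\leq\bar h$. So every $\rho_j$ lies in $[u-T,u]$, and $0\leq\Phi(u)-\Phi(\rho_j)\leq(n+1)\mu$. Now~\eqref{eq.fix} yields
\be\label{eq.w3}
m_j(\rho_j+)\leq W_j(\rho)\leq Gm_j(\rho_j)\qquad\forall j\in\V.
\ee

\textbf{Step 4: a common time.} For $u\in[t',t''+T]$, let $\bar\rho_i(u)$ be the point of $I$ nearest to $\rho_i(u)$. Then $W(\bar\rho)=W(\rho)$, since the weights vanish outside $I$. The path $\bar\rho$ is continuous and monotone, and runs from $t'\ones$ to $t''\ones$. Put $t(u)\dfb\frac1n\sum_i\bar\rho_i(u)$. The formula $\sigma_i(t(u))\dfb\bar\rho_i(u)$ defines non-decreasing $n$-Lipschitz maps of $I$ onto $I$.

The numbers $\rho_i(u)$, $\bar\rho_i(u)$ and $t(u)$ all lie in $[u-T,u]$. Hence $|\sigma_i(t)-t|\leq T$ and $|\rho_i-t|\leq T$, and~\eqref{eq.w1} follows from~\eqref{eq.w3} and~\eqref{eq.m-mono}. Also,~\eqref{eq.w3} gives the inequalities in~\eqref{eq.w2} unless $\sigma_i(t)$ is an endpoint of $I$ or a jump of $m_i$. These values form a countable set, and $\dot\sigma_i=0$ a.e. on its preimage.
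\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.red}}

If the delayed algorithm barely contracts, the adjoint mass splits into two streams that rarely mix. This picture comes from the decomposition-separation theorem of Blackwell and Sonin (see~\cite{BM}). The quadratic estimate below is analogous to the comparison functions of~\cite{TN}. Lemma~\ref{lem.sync} reproduces the two streams without delays.

\begin{lem}\label{lem.core}
Let $x$ solve~\eqref{eq.del} on $I=[t',t'']$ with $x\equiv\xi\in\{0,1\}^{\V}$ on $[t'-\bar h,t']$. Then $\gamma(I)\leq C(1-\osc x(t''))$, where $C\dfb4n(1+3Ge^{3\mu})/\eta^2$ and $\eta\dfb e^{-3\mu}/3$.
\end{lem}
\begin{IEEEproof}
Truncate the weights as in Subsection~\ref{subsec.adj} and extend $x$ by constants outside $I$. Then $x$ is a solution on $\R$. Since $\gamma(I)\leq1\leq C\eta$, it suffices to show $\gamma(I)\leq C\delta$ whenever $1-\osc x(t'')<\delta<\eta$. Choose $i_0,i_1$ with $x_{i_0}(t'')\leq\delta$ and $x_{i_1}(t'')\geq1-\delta$. Put $\pi_{i_0}=\pi_{i_1}=1$, and $\pi_i=\delta$ otherwise. Put $\tilde a_{ij}(s)=a_{ij}(s)$ if $x_i(s)$ and $\hat x^i_j(s)$ are both at most $\eta$ or both at least $1-\eta$, and $\tilde a_{ij}(s)=0$ otherwise. Let $m,\sigma,w$ be as in Lemma~\ref{lem.sync}.

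\textbf{Step 1: little mass is lost.} Let $\psi(z)\dfb z(1-z)$. Then
\[
\tfrac{d}{ds}\psi(x_i)=\sum\nolimits_ja_{ij}\bigl[\psi(\hat x^i_j)-\psi(x_i)+(\hat x^i_j-x_i)^2\bigr].
\]
By~\eqref{eq.m-bal}, $dm_i=\alpha_im_i\,ds-d\nu_i$. Integrating $d(m_i\psi(x_i))$ over $\R$ and using $\psi(\xi_i)=0$, we obtain
\[
n\delta\geq\sum_i\pi_i\psi(x_i(t''))=\sum_{i,j}\int m_i\bigl[a_{ij}(\hat x^i_j-x_i)^2+(a_{ij}-\tilde a_{ij})\psi(\hat x^i_j)\bigr]ds.
\]
Where $\tilde a_{ij}\ne a_{ij}$, either $\hat x^i_j\in[\eta/2,1-\eta/2]$ or $|\hat x^i_j-x_i|\geq\eta/2$. In both cases the bracket is at least $a_{ij}\eta^2/4$. Hence
\be\label{eq.loss}
L\dfb\sum_{i,j}\int m_i(a_{ij}-\tilde a_{ij})\,ds\leq4n\delta/\eta^2.
\ee

\textbf{Step 2: the distortion.} Put $g_i=m_i(\sigma_i)/w_i$ where this ratio lies in $[1/G,1]$, and $g_i=1$ elsewhere. Formula~\eqref{eq.dist} defines an admissible $B$. Define $\tilde b_{ij}\leq b_{ij}$ by the same formula with $\tilde a_{ij}$ in place of $a_{ij}$. By~\eqref{eq.w2}, a.e. on $I$,
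\be\label{eq.wdot}
w_ib_{ij}=\dot\sigma_i\,(m_ia_{ij})(\sigma_i),\quad w_i\tilde b_{ij}=\dot\sigma_i\,(m_i\tilde a_{ij})(\sigma_i),\quad
\dot w_i=w_i\sum_jb_{ij}-\sum_jw_j\tilde b_{ji}.
\ee

\textbf{Step 3: labels of the streams.} Let $f(z)\dfb\min\{1,\max\{0,3z-1\}\}$ and $\chi_i(t)\dfb f(x_i(t-2T))$. If $x_i(s)\leq\eta$ for some $s\in[t-2T,t+T]$, then Lemma~\ref{lem.basic} gives $x_i(t-2T)\leq1/3$, so $\chi_i(t)=0$. Likewise, $x_i(s)\geq1-\eta$ gives $\chi_i(t)=1$. Both $\sigma_i(t)$ and $\sigma_i(t)-h_{ij}(\sigma_i(t))$ lie in this range of $s$. Consequently,
\[
\tilde b_{ij}(t)>0\ \Rightarrow\ \chi_i(t)=\chi_j(t),\qquad\chi(t')=\xi,\quad\chi_{i_0}(t'')=0,\quad\chi_{i_1}(t'')=1.
\]
Moreover, $\tilde a_{ij}(s)=0$ for all $j$ when $x_i(s)\in[1/3,2/3]$. Thus $|\dot\chi_i(t)|\leq3\sum_j(a_{ij}-\tilde a_{ij})(t-2T)$ a.e.

\textbf{Step 4: comparison.} Let $y$ solve~\eqref{eq.undel} with weights $B$ and $y(t')=\xi$, and put $\Delta_i\dfb|y_i-\chi_i|$. Then, a.e.,
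\[
\dot\Delta_i\leq\sum_jb_{ij}\bigl(|y_j-\chi_i|-\Delta_i\bigr)+|\dot\chi_i|
\leq\sum_j\bigl[\tilde b_{ij}\Delta_j+(b_{ij}-\tilde b_{ij})-b_{ij}\Delta_i\bigr]+|\dot\chi_i|.
\]
Together with~\eqref{eq.wdot}, this gives
\[
\frac d{dt}\sum_iw_i\Delta_i\leq\sum_{i,j}w_i(b_{ij}-\tilde b_{ij})+\sum_iw_i|\dot\chi_i|.
\]
The first sum integrates over $I$ to $L$. By~\eqref{eq.w1}, the second integrates to at most $3Ge^{3\mu}L$. Since $\Delta(t')=0$ and $w(t'')=\pi$, estimate~\eqref{eq.loss} yields $y_{i_0}(t'')+1-y_{i_1}(t'')\leq C\delta$.
\end{IEEEproof}

\subsubsection{Proof of statement (a)}
The case $D(t'-\bar h)=0$ is trivial, so normalize $\lambda(t'-\bar h)=0$ and $\Lambda(t'-\bar h)=1$. Put $\kappa=e^{-\mu}$. Lemma~\ref{lem.basic} gives
\be\label{eq.sand}
\kappa x(s)\leq x(r)\leq\kappa x(s)+(1-\kappa)\ones\qquad(t'-\bar h\leq s\leq r\leq s+\bar h).
\ee
By linearity, from time $t'$ on we have $x=\kappa x'+(1-\kappa)x''$. Here $x'$ is the solution with constant initial function $x(t'-\bar h)$, and $x''$ is a solution with values in $[0,1]$. The vector $x(t'-\bar h)$ is a convex combination of binary vectors, so Lemma~\ref{lem.core} gives $\osc x'(t'')\leq1-\gamma(I)/C$. Hence $\osc x(t'')\leq1-\kappa\gamma(I)/C$. Applying~\eqref{eq.sand} with $s=t''$ proves~\eqref{eq.contr} with $c=\kappa^2/C$.

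\subsubsection{Proof of statement (b)}
By (a), it suffices to find, for each $t'$, some $t''$ with $\gamma([t',t''])\geq1/2$. Suppose there is none. For every integer $k>t'$, we then have an admissible $B^k$ on $[t',k]$ and a solution $y^k$ with values in $[0,1]$ and $\osc y^k\geq1/2$ on $[t',k]$. Extend $B^k$ to $[0,\infty)$ by identity clocks and unit gains. With $\tilde g_i^k(s)\dfb g_i^k(\min\{t:\sigma_i^k(t)=s\})$, we have
\be\label{eq.prim}
\int_0^tb^k_{ij}=\int_0^{\sigma_i^k(t)}\tilde g_i^ka_{ij}.
\ee
These primitives are equicontinuous on compact intervals, and hence so are the $y^k$. Along a subsequence, $\sigma^k\to\sigma$ and $y^k\to y$ locally uniformly, and $\tilde g^k\to\tilde g$ weakly-$*$ in $L_\infty$. The clocks $\sigma_i$ and gains $\tilde g_i\circ\sigma_i$ define an admissible $B$ on $[0,\infty)$. By~\eqref{eq.prim}, the measures $b_{ij}^k\,dt$ converge weakly to $b_{ij}\,dt$ on each compact interval. Passing to the limit in the integral form of~\eqref{eq.undel} shows that $y$ is a solution for $B$. Since $\osc y\geq1/2$ on $[t',\infty)$, this contradicts the hypothesis. $\blacksquare$

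\subsection{Undelayed dynamics with bounded imbalance}

We adapt the rank-weighted sums of~\cite{HT,MG}. The weight of a set will now depend on the influence it has received and not yet returned.

Let $y\geq0$ solve~\eqref{eq.undel} with weights $B$. Let $z_1\geq\ldots\geq z_n$ be its sorted entries and $z_{n+1}=0$. For a given $Q\geq1$ put
\[
M_k(t)\dfb\max_{k\leq l\leq n}Q^{\min(l,n-1)}z_l(t).
\]

\begin{lem}\label{lem.cell}
Let $J=[s,s']$ and $\imb_K(B,J)\leq\ln Q$. Put $c_0\dfb1/(2n(K+1)^n)$.
\begin{enumerate}[(a)]
\item $M_k(s')\geq c_0Q^{-1}M_k(s)$ for every $k$.
\item Let $1\leq|S|=k<n$ and $\epsilon\in(0,1]$. If $y_j\geq v$ for all $j\in S$ on an interval $J'\subseteq J$ with $\int_{J'}b_S^{\rm out}\geq\epsilon$, then $M_{k+1}(s')\geq c_0\epsilon Q^kv$.
\item $\min_{j\in S}y_j(t)\geq e^{-\int_s^tb_S^{\rm in}}\min_{j\in S}y_j(s)$ for all $t\geq s$ and $S\ne\emptyset$. This needs no bound on the imbalance.
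\end{enumerate}
\end{lem}
\begin{IEEEproof}
If $i$ minimizes $y_j$ over $S$, then $\dot y_i\geq-b_S^{\rm in}y_i$. This proves (c).

For $t\in J$ let $d_S(t)\dfb\max_{r\in[s,t]}\int_r^t(b_S^{\rm in}-Kb_S^{\rm out})$. This is a primitive minus its running minimum (a Skorokhod reflection). So $d_S$ is absolutely continuous, $\dot d_S\geq b_S^{\rm in}-Kb_S^{\rm out}$, $0\leq d_S\leq\ln Q$ and $d_{\V}=0$. Let $R\dfb(K+1)Q$ and
\[
V_k\dfb\sum_{|S|\geq k}R^{|S|}e^{d_S}\Bigl(\min_{i\in S}y_i-\max_{j\notin S}y_j\Bigr)_+,
\]
where the empty maximum is $0$. This function is absolutely continuous.

Consider the set of times at which a given ordering sorts $y$, and label the agents so that $y_l=z_l$ there. Put $S_l=\{1,\ldots,l\}$. Let $\phi_l=R^le^{d_{S_l}}$ for $l\geq k$, $\phi_l=0$ for $l<k$, and $\omega_l=\phi_l-\phi_{l-1}$. On this set of times, $V_k=\sum_l(z_l-z_{l+1})\phi_l=\sum_l\omega_lz_l$. Hence, a.e. on it,
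\[
\dot V_k=\sum_{l=1}^{n-1}(z_l-z_{l+1})\Bigl[\dot\phi_l+\sum_{j\leq l<i}\omega_ib_{ij}-\sum_{i\leq l<j}\omega_ib_{ij}\Bigr].
\]
Since $\phi_{l+1}\geq(K+1)\phi_l$, we have $\omega_i\geq K\phi_l$ for $i>l$ and $0\leq\omega_i\leq\phi_l$ for $i\leq l$. Each bracket is therefore at least $\phi_l(\dot d_{S_l}+Kb_{S_l}^{\rm out}-b_{S_l}^{\rm in})\geq0$, so $V_k$ is non-decreasing. Also $\omega_i\geq R^k$ for $i\geq k$. Keeping only the term $l=k-1$ and shifting the index gives
\be\label{eq.vdot}
\dot V_{k+1}\geq R^{k+1}(z_k-z_{k+1})\,b_{S_k}^{\rm out}\qquad(1\leq k<n).
\ee
We have $V_k\geq R^lz_l$ for $l\geq k$, and $\phi_l\leq(K+1)^nQ^{1+\min(l,n-1)}$. Thus $M_k\leq V_k\leq QM_k/(2c_0)$, which proves (a).

For (b), it is now enough to show $V_{k+1}(s')\geq R^{k+1}\epsilon v/2$. If $z_{k+1}\geq v/2$ at some time in $J'$, this follows from monotonicity. Otherwise $S_k=S$ and $z_k-z_{k+1}\geq v/2$ throughout $J'$, and it follows from~\eqref{eq.vdot}.
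\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.series}}

The ``only if'' part is proved in the Appendix. Here we assume~\eqref{eq.series}. The letter $c$ denotes constants in $(0,1]$ that depend only on $n,K,\mu$.

\textbf{Step 1: grouping the windows.} Choose $p_0$ with $t_{p_0}\geq t_*+T+\bar h$. Let $p_{q+1}$ be the least index with $t_{p_{q+1}}\geq t_{p_q}+2T$. Put
\[
s_q\dfb t_{p_q}-T,\quad J_q\dfb[s_q,s_{q+1}],\quad J_q^+\dfb[s_q,s_{q+1}+2T]\subseteq J_q\cup J_{q+1},\quad E_q\dfb\sum_{p_q\leq p<p_{q+1}}\ve_p.
\]
We call $J_q$ a cell. All windows counted in $E_q$, except the last, fit in an interval of length $2T$. Hence $E_q\leq2\mu+1$. With $\theta_p\dfb(\ve_pe^{-2\beta_p})^{n-2}$, we shall prove
\be\label{eq.block}
\gamma(I_q)\geq cE_q\theta_{\bar p},\qquad I_q\dfb[s_q,s_{q+2n-2}],\quad\bar p\dfb p_{q+2n-2}.
\ee

Fix an admissible $B$ on $I_q$. The clocks move each endpoint of an interval $J'\subseteq I_q$ by at most $T$, so
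\[
\int_{J'}b_S^{\rm in}\leq\int_{J'}a_S^{\rm in}+2\mu,\qquad G\int_{J'}b_S^{\rm out}\geq\int_{J'}a_S^{\rm out}-2\mu.
\]
The interval $J_r^+$ consists of window $p_{r+1}-1$ and two pieces of lengths at most $3T$ and $T$. Therefore
\be\label{eq.imb}
\imb_{KG}(B,J_r^+\cap I_q)\leq\ln Q\dfb\beta_{\bar p}+(2K+6)\mu\qquad(q\leq r\leq q+2n-3).
\ee
We use Lemma~\ref{lem.cell} with this $Q$ and ratio $KG$. The bound on the clocks also gives
\be\label{eq.tree}
\int_{J_r^+}b_{ij}\geq\frac1G\int_{t_{p_r}}^{t_{p_{r+1}}}a_{ij}\qquad(q\leq r\leq q+2n-4).
\ee
Put $\epsilon\dfb\ve_{\bar p}/G$ and $\epsilon'\dfb E_q/(2G(2\mu+1))$. Both are at most $1$.

\textbf{Step 2: two sides.} We refine the two-set counting used in~\cite{PC21}. By convexity, it suffices to consider $y(s_q)=1_S$ with $0<|S|<n$. The nonnegative solutions $y^+=y$ and $y^-=\ones-y$ are called \emph{sides}. They have counters $k^\pm$, initially $|S|$ and $n-|S|$. The \emph{potential} of a side is its function $M_k$, with $k$ its current counter. Initially the potentials equal $Q^{k^\pm}$.

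We divide time into stages of one or two cells. In each stage one side is \emph{active}, and its counter increases by one. The other side is \emph{passive}. We stop when a counter reaches $n$. This takes at most $n-1$ stages, so all stages fit in $I_q$. We claim that the stages can be chosen so that the potentials are multiplied by at least the following factors:
\be\label{eq.table}
\begin{array}{l|cc}
&\text{active side}&\text{passive side}\\\hline
\text{first stage}&c\epsilon'&cQ^{-1}\\
\text{later stages}&c\epsilon Q^{-1}&cQ^{-2}
\end{array}
\ee

\emph{First stage.} Each window counted in $E_q$ has a tree arc joining $S$ and its complement. By~\eqref{eq.tree}, there is a first time $\tau\in J_q^+$ at which $\int_{s_q}^\tau b_S^{\rm out}$ or $\int_{s_q}^\tau b_S^{\rm in}$ reaches $\epsilon'$. By symmetry, assume it is the former, and make side $+$ active. By Lemma~\ref{lem.cell}(c), on $[s_q,\tau]$ we have $y_j^+\geq e^{-1}$ for $j\in S$ and $y_j^-\geq e^{-1}$ for $j\notin S$. One of the cells $J_q,J_{q+1}$ carries at least half of $\int_{s_q}^\tau b_S^{\rm out}$. End the stage at the right endpoint of that cell. Its left endpoint lies in $[s_q,\tau]$. Applying Lemma~\ref{lem.cell} on that cell, part (b) to side $+$ and part (a) to side $-$, gives the first row.

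\emph{A later stage,} starting at $s_r$. Let $l^\pm\geq k^\pm$ attain the maxima defining the potentials. We may take $l^\pm\leq n-1$, because the indices $n-1$ and $n$ have the same coefficient. Fix one ordering of $y(s_r)$. Let $S^+$ be its $l^+$ largest and $S^-$ its $l^-$ smallest agents. Since $l^++l^-\geq n$, one of these proper subsets contains the root of the tree of window $p_r$. Say it is $S^+$, and make side $+$ active.

A tree arc leaves $S^+$. By~\eqref{eq.tree}, $\int_{s_r}^\tau b_{S^+}^{\rm out}=\epsilon$ for some $\tau\in J_r^+$. By~\eqref{eq.imb}, $\int_{s_r}^\tau b_{S^+}^{\rm in}\leq K+\ln Q$. Lemma~\ref{lem.cell}(c) now gives
\[
y_j^+(t)\geq e^{-K}Q^{-1}z^+_{l^+}(s_r)\qquad(j\in S^+,\ t\in[s_r,\tau]).
\]
End the stage with a cell, $J_r$ or $J_{r+1}$, that carries at least half of $\int_{s_r}^\tau b_{S^+}^{\rm out}$. At its right endpoint, Lemma~\ref{lem.cell}(b) gives
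\[
M^+_{k^++1}\geq M^+_{l^++1}\geq c\epsilon Q^{l^+-1}z^+_{l^+}(s_r)=c\epsilon Q^{-1}M^+_{k^+}(s_r).
\]
For side $-$, apply Lemma~\ref{lem.cell}(a) on at most two cells. This proves~\eqref{eq.table}.

\textbf{Step 3: counting.} Consider the side whose counter reaches $n$, and let $k_0$ be its initial counter. It was active $n-k_0$ times. It was passive at most $k_0-1$ times, since the other counter started at $n-k_0$ and stayed below $n$. By~\eqref{eq.table}, its final potential satisfies
\[
Q^{n-1}z_n\geq c\,\epsilon'\epsilon^{n-2}\,Q^{k_0-(n-k_0)-2(k_0-1)+1}=c\,\epsilon'\epsilon^{n-2}Q^{3-n}.
\]
At that time $1-\osc y\geq z_n\geq c\epsilon'(\epsilon Q^{-2})^{n-2}$. Since $\osc y$ does not increase,~\eqref{eq.block} follows.

\textbf{Step 4: summation.} The sequence $\theta_p\leq1$ is non-increasing and $E_q\leq2\mu+1$. Telescoping gives
\[
\infty=\sum_{p\geq p_0}\ve_p\theta_p\leq\sum_qE_q\theta_{p_q}\leq\sum_qE_q\theta_{p_{q+2n-2}}+(2\mu+1)(2n-2).
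\]
Hence $\sum_q\gamma(I_q)$ diverges along some residue class of $q$ modulo $2n-1$. Consecutive intervals $I_q$ in that class are separated by a cell, whose length is at least $2\bar h$. Multiplying the estimates~\eqref{eq.contr} over these intervals gives $D(t)\to0$. $\blacksquare$

\section{Conclusion}\label{sec.concl}

For weights with uniformly bounded local integrals, robustness against clock skews and gains implies robustness against bounded delays. This lets Lyapunov arguments for ordinary Laplacian flows be used for delayed ones. We used it to replace the uniform bounds of AQSC by the test~\eqref{eq.series}, which is exact over the classes defined by the monotone bounds~\eqref{eq.mono}. We have not determined the exact threshold for $\bar h=0$ or in discrete time, nor whether the gains can be omitted from Theorem~\ref{thm.red}.

\appendices
\section{Discussion on condition~\eqref{eq.series}}

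We prove the ``only if'' part of Theorem~\ref{thm.series} and Remark~\ref{rem.clocks}. As in Moreau's example~\cite{Moreau05}, long one-way phases erase what the agents have learned. The delay ensures that information advances by only one arc in two windows.

\emph{The network.} Let $N=n-2$ and label the agents $0,\ldots,N+1$. With $\vartheta\dfb2^{-1/(2n)}$, put
\[
\delta_k\dfb\max_{0\leq l\leq k}\vartheta^{k-l}\ve_{2l},\qquad e^{-\tau_k}\dfb\max_{0\leq l\leq k}\vartheta^{k-l}e^{-2\beta_{2l}},\qquad r_k\dfb8\delta_ke^{-\tau_k}.
\]
Then $\ve_{2k}\leq\delta_k\leq1$, $2\leq\tau_k\leq2\beta_{2k}$ and $r_{k+1}\geq\vartheta^2r_k$. Cycle $k=0,1,\ldots$ has three phases, in which all unlisted weights vanish:
\begin{enumerate}
\item a pause of length $\bar h$;
\item a forward phase of length $\bar h$, with $a_{i,i-1}=2\delta_k/\bar h$ for $1\leq i\leq N+1$;
\item a backward phase of length $\tau_k$, with $a_{i,i+1}=1$ for $1\leq i\leq N$.
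\end{enumerate}
The delays are $h_{i,i-1}=\bar h$ and $h_{i,i+1}=0$. Let $t_0=0$, and let $t_{2k+1}$ and $t_{2k+2}$ be the midpoints of the forward and backward phases of cycle $k$.

Windows $2k$ and $2k+1$ each carry a spanning path of weight $\delta_k$. The difference $a_S^{\rm in}-a_S^{\rm out}$ equals $(2\delta_k/\bar h)(1_S(N+1)-1_S(0))$ in a forward phase and $1_S(1)-1_S(N+1)$ in a backward phase. For a given $S$, at most one of these is positive. So the imbalance of window $p$ with $K=1$ is at most $\max(1,\beta_p)=\beta_p$. The weights are therefore bounded and $(\ve_p,\beta_p)$-connected.

\emph{Failure of consensus.} Suppose the series in~\eqref{eq.series} converges. Take the smaller of the two maximizing indices above, or the first one if $N=0$. By~\eqref{eq.mono},
\[
\delta_kr_k^N\leq8^N\sum_{l\leq k}\vartheta^{k-l}\ve_{2l}^{N+1}e^{-2N\beta_{2l}}.
\]
Hence $\sum_k\delta_kr_k^N<\infty$. It follows that $r_k^{N+1}\leq8\delta_kr_k^N\to0$ and $r_k\tau_k\leq(8r_k)^{1/2}\to0$. Choose $k_0$ such that $r_k\tau_k\leq1/5$ for $k\geq k_0$ and $\zeta_k\dfb\sum_{l=k_0}^{k-1}2\delta_lr_l^N\leq1/2$ for all $k\geq k_0$.

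Start at the beginning of cycle $k_0$ with $x_0=1$ and all other values $0$. Agent $0$ never moves. We claim that at the beginning of each cycle $k\geq k_0$,
\be\label{eq.ind}
x_i\leq\zeta_k+r_k^i\quad(0\leq i\leq N),\qquad x_{N+1}\leq\zeta_k.
\ee
This holds for $k=k_0$. During the forward phase, the delayed values are those of the pause. So this phase replaces $x_i$, $i\geq1$, by $e^{-2\delta_k}x_i+(1-e^{-2\delta_k})x_{i-1}$. Afterwards $x_{N+1}\leq\zeta_{k+1}$ and $x_i\leq\zeta_k+(r_k+2\delta_k)r_k^{i-1}$ for $1\leq i\leq N$.

Let $s$ be the time elapsed in the backward phase. The functions
\[
u_i(s)=\zeta_{k+1}+(r_k+2\delta_k)r_k^{i-1}e^{-(1-r_k)s}\quad(1\leq i\leq N),\qquad u_{N+1}=\zeta_{k+1}
\]
satisfy $\dot u_i\geq u_{i+1}-u_i$ for $i\leq N$, so they dominate the $x_i$. Finally,
\[
u_i(\tau_k)-\zeta_{k+1}=r_k^i\bigl(e^{-\tau_k}+\tfrac14\bigr)e^{r_k\tau_k}\leq r_k^i\bigl(e^{-2}+\tfrac14\bigr)e^{1/5}\leq\tfrac12r_k^i\leq r_{k+1}^i.
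\]
This proves~\eqref{eq.ind}. Thus $x_{N+1}\leq1/2$ at the start of every cycle while $x_0\equiv1$, and consensus fails. $\blacksquare$

\emph{Proof of Remark~\ref{rem.clocks}.} Take $n\geq3$, $\ve_p\equiv1$ and $\beta_p=p+1$. Then $\delta_k\equiv1$ and the delayed algorithm fails. Now remove the delays and apply any gains in $[g,1]$, $g>0$. During a forward phase, all arcs of the path from agent $0$ act simultaneously, with weights in $[2g/\bar h,2/\bar h]$. Each such phase multiplies $\max_i|y_i-y_0|$ by at most a fixed factor below $1$, and this quantity never increases. So the undelayed algorithm establishes consensus. $\blacksquare$

\end{document}
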